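\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\M}{\mathsf M}
\newcommand{\Lo}{\mathsf L}
\newcommand{\Gh}{\widehat G_n}
\newcommand{\be}{\bar\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Risk of Maximum Likelihood in High-Dimensional\\ Gaussian Mixtures, Cell by Cell and Globally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter rates for the maximum likelihood estimator (MLE) in finite mixtures are usually obtained by inverting a density bound. We determine the exact order of the error of the MLE when the dimension $d$ may be as large as the sample size $n$. The model is a Gaussian location mixture with identity covariance, a fixed number $k$ of components, means in a ball of fixed radius, and no lower bound on the weights. First, let the means lie in two or more fixed, separated cells, with at most $t_i$ in cell $i$. Under partial optimal transport, the worst-case risk in cell $i$ of the MLE over this class has exact order $(d/n)^{1/(4t_i-2)}$. For $t_i\ge2$ the minimax rate is only $(d/n)^{1/4}+n^{-1/(4t_i-2)}$. The gap comes from a bias, which we compute, that one light component induces in the other cells. Second, for the global Wasserstein loss the density bound is not sharp. For $k\ge2$ the worst-case risk of the MLE is at most of order $(d/n)^{1/(4k-3)}+n^{-1/(4k-2)}$. This order is exact for $k\ge4$ and every radius outside a finite set, with least favorable means on the boundary of the ball. In that case, for $d=o(n)$, the MLE is minimax rate optimal if and only if $d=O(n^{1/(4k-2)})$.
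\end{abstract}

\section{Introduction}

A finite mixture describes a population made of several unobserved groups, and its parameters are most often fitted by maximum likelihood. Let $\phi$ be the standard Gaussian density and $\Gamma=\{\gamma\in\R^d:\|\gamma\|\le R\}$. We observe independent $X_1,\dots,X_n$ with density
\[
p_G(X)=\int\phi(X-\gamma)\,dG(\gamma),
\]
where $G$ belongs to the set $\cG_{\le k}(\Gamma)$ of probability measures on $\Gamma$ with at most $k$ atoms. The MLE over a class $\cG\subseteq\cG_{\le k}(\Gamma)$ is any measurable choice of
\[
\Gh\in\operatorname*{arg\,max}_{G'\in\cG}\ \sum_{j=1}^n\log p_{G'}(X_j).
\]
We ask how accurately $\Gh$ recovers each group of components, and $G$ as a whole.

\medskip\noindent\textbf{Related work.}
The study of rates for mixing measures goes back to Chen \cite{chen}. Nguyen \cite{nguyen} and Ho and Nguyen \cite{ho} developed the method of combining a density rate with an inverse inequality for a Wasserstein distance. In fixed dimension the minimax rate is $n^{-1/(4k-2)}$ \cite{hk,wy,doss}. Manole and Ho \cite{mh} used Voronoi cells to show that different components are estimated at different speeds, and Hundrieser et al.\ \cite{hund} obtained multiscale rates for uniform weights.

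Our starting point is the paper of Le, Nguyen, Pham, Rinaldo and Ho \cite{vpot}. They compare mixing measures cell by cell through partial optimal transport (POT), allow vanishing weights, and bound the error of the MLE in any fixed dimension. Their bound suggests the rate $n^{-1/(4t-2)}$ in a cell with $t$ true and $t$ fitted atoms. They leave open whether the MLE is optimal in an individual cell.

For $d\le n$ and $k\ge2$, Doss, Wu, Yang and Zhou \cite[Theorem 1.1]{doss} proved that
\begin{equation}\label{eq:doss}
\inf_{\widetilde G}\ \sup_{G\in\cG_{\le k}(\Gamma)}\E_G W_1(\widetilde G,G)\asymp (d/n)^{1/4}+n^{-1/(4k-2)},
\end{equation}
using principal components and moments. Likelihood methods for the symmetric two-component model are analyzed in \cite{wz}. For general $k$, the MLE has Hellinger error $O_P((d\log n/n)^{1/2})$ \cite[Proposition 1]{geom}, and inversion gives $W_1$ error $O_P((d\log n/n)^{1/(4k-2)})$. These works do not determine where its risk lies between this bound and \eqref{eq:doss}.

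\medskip\noindent\textbf{Why is a density bound not enough?}
The true atoms span a subspace $U$ of bounded dimension. The density error of order $\sqrt{d/n}$ is unavoidable because of the many directions orthogonal to $U$. The slowly estimated features of a cluster, however, depend on boundedly many moments inside $U$, and these could be estimated at rate $n^{-1/2}$ if $U$ were known. The risk of the MLE therefore depends on how much of the noise fitted outside $U$ is passed on to these moments.

\medskip\noindent\textbf{Contributions.}
We find the size of this effect for both losses, without logarithmic factors.

\emph{1. The exact cell-wise risk.} With at least two separated cells, a known bound $t_i$ on the number of atoms in each, and no lower bound on the weights, the risk of the MLE in cell $i$ has order $(d/n)^{1/(4t_i-2)}$ (Theorem~\ref{thm:cell}). We also find the minimax rate in each cell (Proposition~\ref{prop:minimax}). For $d=o(n)$, the MLE is optimal in a cell with $t_i\ge2$ exactly when $d$ is bounded. The proof rests on an explicit asymptotic bias (Proposition~\ref{prop:bias}), akin to those known in other likelihood problems with many parameters \cite{ns,sc}.

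\emph{2. The exact global risk.} For $k\ge2$, the $W_1$ risk of the MLE over $\cG_{\le k}(\Gamma)$ is at most of order $(d/n)^{1/(4k-3)}+n^{-1/(4k-2)}$. We prove a matching lower bound for $k\ge4$ and all but finitely many $R$ (Theorem~\ref{thm:global}). The exponent $1/(4k-3)$ is neither the minimax exponent nor the one given by inversion.

\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:pre} introduces the losses and the tools. Section~\ref{sec:main} states the results, Sections~\ref{sec:cell} and~\ref{sec:global} prove the two theorems, and Section~\ref{sec:end} concludes. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation.}
Throughout, $d\le n$ and
\[
\eta=(d/n)^{1/2},\qquad K=(\log(e/\eta))^{2/3}.
\]
Thus $e^{CK}$ grows more slowly, and $e^{-cK^2}$ decays faster, than any power of $\eta$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $k$, $R$ and the cells defined below, but never on $n$ or $d$. We write $h$ for the Hellinger distance, $P$ for the law with the true density $p_G$, $\|\cdot\|_P$ for the norm of $L^2(P)$, and $P_n$ for the empirical measure. For another mixing measure $G'$, put $\rho_{G'}=p_{G'}/p_G-1$.

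For a function $F$ on $\R^d$, we write $F=\cO(r)$ if $F(X)=rF_0(V^\top X)$, where $V$ has boundedly many columns of bounded norm, and $F_0$ and its derivatives up to any fixed order are bounded by $Ce^{C\|z\|}$. In an identity between such functions, $o(r)$ means $\cO(r')$ with $r'/r\to0$, in probability if $r'$ is random.

\subsection{Voronoi Cells, Partial Transport and Moments}

Fix reference atoms $\gamma_{01},\dots,\gamma_{0k_0}\in\R^{m_0}$, regarded as points of $\R^d$ for $d\ge m_0$, with Voronoi cells $\mathcal V_i$. Fix $\delta>0$ such that these atoms are at least $4\delta$ apart and the closed balls $B_i=B(\gamma_{0i},\delta)$ lie in $\Gamma$. For positive integers $\mathbf t=(t_1,\dots,t_{k_0})$ with sum $k$, let $\cG_{\mathbf t}$ be the set of probability measures on $\bigcup_iB_i$ with at most $t_i$ atoms in $B_i$.

For measures $\mu,\nu$ with masses $|\mu|\le|\nu|$, put
\[
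\mathsf{POT}_1(\mu,\nu)=\inf\{W_1(\mu,\nu'):\nu'\le\nu,\ |\nu'|=|\mu|\}+|\nu|-|\mu|,
\]
and extend symmetrically. Following \cite{vpot}, the loss in cell $i$ is $\Lo_i(G,G')=\mathsf{POT}_1(G|_{\mathcal V_i},G'|_{\mathcal V_i})$. Kantorovich duality, together with the choice $\nu'\propto\nu$, gives
\begin{equation}\label{eq:bl}
\mathsf{POT}_1(\mu,\nu)\asymp\sup\Big\{\int f\,d(\mu-\nu):|f|\le1,\ \mathrm{Lip}(f)\le1\Big\}.
\end{equation}

Define the moment distance
\[
\M(G,G')=\max_{j\le2k-1}\ \sup_{\|u\|=1}\Big|\int\ip u\gamma^j\,d(G-G')\Big|.
\]
For $G'=\sum_{j=1}^k\pi_j\delta_{a_j}$, with repeated atoms and zero weights allowed, put
\[
\Lambda(G')=\min_j\ \pi_j\prod_{l\ne j}\|a_j-a_l\|^2 .
\]

\begin{lemma}\label{lem:mom}
Let $G,G'\in\cG_{\le k}(\Gamma)$, $\M=\M(G,G')$ and $W=W_1(G,G')$.
\begin{enumerate}
\item[(a)] For smooth $f$, $|\int f\,d(G-G')|\lesssim\M\max_{j\le2k-1}\sup_\Gamma\|D^jf\|_{\rm op}$. Moreover, $\rho_{G'}=\cO(\M)$ and $h(p_G,p_{G'})\asymp\|\rho_{G'}\|_P\asymp\M$.
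\item[(b)] $W^{2k-1}\lesssim\M$. If $G,G'\in\cG_{\mathbf t}$, then $\Lo_i(G,G')^{2t_i-1}\lesssim\M$.
\item[(c)] Let $k\ge2$ and let $L$ be the diameter of the union of the two supports. Then $LW^{2k-2}\lesssim\M$ and $W^{2k-2}\lesssim\M+\Lambda(G')$.
\end{enumerate}
\end{lemma}

The equivalences in (a) and the first bound in (b) are known \cite{doss,wy}. We also use the following elementary fact.

\smallskip\noindent
(V) \emph{Let $H_0$ be a measure on $\R$ with $t$ distinct atoms and positive weights. Every vector close to its moments of orders $0,\dots,2t-1$ is the moment vector of exactly one measure with at most $t$ atoms. The atoms and weights of that measure are close to those of $H_0$.}

\smallskip\noindent
Indeed, the Jacobian of the moment map is a confluent Vandermonde matrix with rescaled columns, and uniqueness follows by interpolation at $2t$ points.

\subsection{Density Estimation Rate and Likelihood Expansion}

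Let $U$ be a deterministic subspace of bounded dimension containing the support of $G$. Write $X=(x,y)\in U\times U^\perp$. Under $P$, the vector $y$ is standard Gaussian and independent of $x$.

For a fixed large integer $A$, let $\mathcal F$ consist of the functions $F(V^\top X)$, where $V$ has $A$ columns of norm at most $A$, the function $F$ vanishes for $\|z\|>AK$, and $|\partial^\alpha F(z)|\le Ae^{A\|z\|}$ for $|\alpha|\le A$.

\begin{lemma}\label{lem:ep}
There is a random variable $\Xi\ge1$, with $\E\,\Xi\le C(A,R)$, such that
\[
\sup_{\|u\|\le A}P_n\big[\ip uX^2\mathbf 1\{|\ip uX|>K\}\big]\le\Xi\eta^2,\qquad
\sup_{f\in\mathcal F}|(P_n-P)f|\le\Xi\eta .
\]
Over those $f$ for which the columns of $V$ lie in $U$, the second supremum is at most $\Xi n^{-1/2}$.
\end{lemma}

Put $\be=\Xi\eta$. Fix a smooth even $\chi_0:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\chi(z)=\prod_j\chi_0(z_j/K)$. For $F=\cO(r)$, define
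\[
\nu_nF=(P_n-P)[\chi(V^\top X)F].
\]
The cutoffs from two representations of $F$ agree unless $|\ip uX|>K$ for one of their columns $u$, and $|F|\lesssim re^{CK}$ wherever either cutoff is nonzero. Hence, when $\be\le\eta^{9/10}$, the quantity $\nu_nF$ is well defined and linear in $F$ up to $O(r\be^{3/2})$, and
\begin{equation}\label{eq:nu}
|\nu_nF|\lesssim r\be,\qquad |\nu_nF|\lesssim r(\Xi n^{-1/2}+\be^{3/2})\ \text{ if $F$ is a function of $x$.}
\end{equation}
We also write $\GG f=\eta^{-1}(P_n-P)[\chi(x)f]$. By the first bound of Lemma~\ref{lem:ep}, omitting the cutoffs on at most two linear factors $\ip uy$ changes $\GG f$ by $O(\Xi e^{CK}\eta)$ for $f=\cO(1)$. In particular, for functions $s=\cO(1)$ of $x$, the vector $\GG[sy]$ and the matrix $\GG[s(yy^\top-\mathrm{Id})]$ have norm $O(\Xi)$.

\begin{lemma}\label{lem:lik}
(a) If $G'\in\cG_{\le k}(\Gamma)$ has likelihood at least that of $G$, then $\M(G',G)\lesssim\be$.

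(b) Let $\eta$ be small and $\be\le\eta^{9/10}$. Let $G',G''\in\cG_{\le k}(\Gamma)$ satisfy $\rho_{G'},\rho_{G''}=\cO(\be)$, and let the union of their supports have diameter $L$. Then
\[
P_n\log\frac{p_{G'}}{p_{G''}}=\nu_n(\rho_{G'}-\rho_{G''})-\tfrac12\|\rho_{G'}\|_P^2+\tfrac12\|\rho_{G''}\|_P^2+O\big(\be^2L/K+\be^{5/2}\big).
\]
The measures in both parts may depend on the data.
\end{lemma}

Lemmas~\ref{lem:mom}--\ref{lem:lik} are proved in Appendix~\ref{app:tools}.

\section{Exact Risk of the Maximum Likelihood Estimator}\label{sec:main}

\subsection{Cell-wise and Global Rates}

\begin{theorem}\label{thm:cell}
Let $k_0\ge2$ and let $\Gh$ be an MLE over $\cG_{\mathbf t}$. For every cell $i$ and all $n\ge d\ge m_0$,
\[
\sup_{G\in\cG_{\mathbf t}}\E_G\,\Lo_i(\Gh,G)\asymp(d/n)^{1/(4t_i-2)}.
\]
The lower bound also holds when $\Gh$ is an MLE over $\cG_{\le k}(\Gamma)$.
\end{theorem}

The least favorable measure has a cluster of $t_i$ atoms in cell $i$, and a component with weight of order $\sqrt{d/n}$ in another cell. All its atoms are interior, and with high probability the MLE places the correct number of atoms in every cell. The light component fits noise, and this shifts the moments of the cluster by order $\sqrt{d/n}$.

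\begin{theorem}\label{thm:global}
Let $k\ge2$ and let $\Gh$ be an MLE over $\cG_{\le k}(\Gamma)$. For all $n\ge d\ge1$,
\[
\sup_{G\in\cG_{\le k}(\Gamma)}\E_GW_1(\Gh,G)\lesssim(d/n)^{1/(4k-3)}+n^{-1/(4k-2)}.
\]
For each $k\ge4$ there is a finite set $\mathcal E_k$ such that the reverse inequality also holds whenever $R\notin\mathcal E_k$.
\end{theorem}

The exponent arises as follows. If $k$ atoms lie on a smooth curve at spacing $\Delta$, the fitted atoms leave $U$ by a squared distance of order $(d/n)\Delta^{-(2k-2)}$. When the curve lies on the boundary of $\Gamma$, their projections on $U$ must move inward by the same order. If the curve is suitably asymmetric, this perturbs the moment of order $2k-1$ along it. The cluster is lost when the perturbation reaches $\Delta^{2k-1}$, that is, when $\Delta^{4k-3}=d/n$.

\subsection{Minimax Rates}

Theorem~\ref{thm:global} and \eqref{eq:doss} give the threshold $d\asymp n^{1/(4k-2)}$ stated in the abstract. The next result is the benchmark for Theorem~\ref{thm:cell}.

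\begin{proposition}\label{prop:minimax}
For every cell $i$ and all $n\ge d\ge m_0$,
\[
\inf_{\widetilde G}\sup_{G\in\cG_{\mathbf t}}\E_G\,\Lo_i(\widetilde G,G)\asymp
\begin{cases}(d/n)^{1/2},&t_i=1,\\ (d/n)^{1/4}+n^{-1/(4t_i-2)},&t_i\ge2.\end{cases}
\]
One estimator attains these rates in all cells. Compute the MLE over $\cG_{\mathbf t}$ from half of the sample. Then maximize the likelihood of the other half over the members of $\cG_{\mathbf t}$ supported in the span of the fitted atoms and the reference atoms.
\end{proposition}

The idea of projecting fresh data onto an estimated subspace is taken from \cite{doss}. The proof is in Appendix~\ref{app:minimax}.

\section{Proof of Theorem~\ref{thm:cell}}\label{sec:cell}

The upper bound follows from Lemmas~\ref{lem:lik}(a) and~\ref{lem:mom}(b). If the lower bound failed, the risk divided by $\eta^{1/(2t_i-1)}$ would tend to zero along a sequence of pairs $(n,d)$. By Proposition~\ref{prop:minimax}, such a sequence has $d\to\infty$ and $\eta\to0$. We work along it.

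\subsection{The Least Favorable Measure and Its Bias}

Put $t=t_i$, $N=k-t$, $m=m_0+k+1$ and $U=\R^m$. Choose distinct $c_0,\dots,c_N\in U$ with $c_1$ in the interior of $B_i$, and exactly $t_j$ of the other points in the interior of $B_j$ for each $j\ne i$. Put $\kappa_1=t$ and $\kappa_l=1$ for $l\ne1$. For a large constant $\lambda$, let $\Delta^{2t-1}=\lambda\eta$ and take
\[
G=\lambda\eta\,\delta_{c_0}+\frac{1-\lambda\eta}{k-1}\Big(\sum_{j=1}^t\delta_{c_1+j\Delta e_1}+\sum_{l=2}^N\delta_{c_l}\Big).
\]
The density of $x$ tends to $p_0(x)=(k-1)^{-1}\sum_{l\ge1}\kappa_l\phi(x-c_l)$.

Fix small disjoint closed balls $D_l$ around the $c_l$, each inside its $B_j$. For $\gamma\in D_l$, write $\gamma-c_l=(\xi,\omega,v)\in\R\times\R^{m-1}\times U^\perp$. Let $\beta(G')$ be the vector with entries
\[
\eta^{-1}\!\int_{D_l}\xi^j\,d(G'-G)\quad(0\le j<2\kappa_l),\qquad \eta^{-1}\!\int_{D_l}\xi^j\omega\,dG'\quad(0\le j<\kappa_l).
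\]
Call the entries of the first kind $\beta_{l,j}$. Also put $b_{l,j}=\eta^{-1}\int_{D_l}\xi^jv\,dG'$ for $0\le j<\kappa_l$.

The scores corresponding to the entries of $\beta$ are
\[
s_{l,j}=\frac{\partial_\xi^j\phi(x-\gamma)}{j!\,p_0(x)}\quad\text{and the entries of}\quad\frac{\partial_\xi^j\nabla_\omega\phi(x-\gamma)}{j!\,p_0(x)},\qquad\text{at }\gamma=c_l .
\]
Derivatives of Gaussian densities at distinct centers are linearly independent. So the Gram matrix $I$ of these scores in $L^2(p_0)$ is invertible.

For $a\in U$ near $c_0$, let $s_a=\phi(x-a)/p_0$. Let $\tilde s_a$ be its residual after projection on the span of $\{s_{l,j}:l\ge1,\ j<\kappa_l\}$. With norms in $L^2(p_0)$, put
\[
\sigma=\|s_a\|,\qquad\tau=\|\tilde s_a\|,\qquad\psi(a)=\sigma^2/(4\tau^4).
\]
Let $g$ equal $(-2\psi(c_0),\nabla\psi(c_0))$ on the $m+1$ entries with $l=0$, and zero elsewhere.

\begin{proposition}\label{prop:bias}
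Let $d\to\infty$ and $d/n\to0$, and let $\Gh$ be an MLE over $\cG_{\mathbf t}$ or $\cG_{\le k}(\Gamma)$. For every $\alpha>0$ there is $C$ such that, for each fixed $\lambda\ge C$, with probability at least $1-\alpha-o(1)$,
\[
\|\beta(\Gh)-\lambda^{-3}I^{-1}g\|\le C\lambda^{-7/2}
\]
and all atoms of $\Gh$ in $\mathcal V_i$ are within $C\Delta$ of $c_1$.
\end{proposition}

\begin{lemma}\label{lem:nz1}
The entry $(I^{-1}g)_{1,2t-1}$ is nonzero for a dense set of $(c_0,\dots,c_N)\in U^{N+1}$.
\end{lemma}

Lemma~\ref{lem:nz1} is proved in Appendix~\ref{app:nz}. Choose such centers and a large $\lambda$. With probability at least $1/2$, we then have $|\beta_{1,2t-1}(\Gh)|\gtrsim1$. On $|\xi|\le C\Delta$, the function $\xi^{2t-1}$ and its derivative are $O(\Delta^{2t-2})$. By \eqref{eq:bl},
\[
\Lo_i(\Gh,G)\gtrsim\eta/\Delta^{2t-2}\asymp\eta^{1/(2t-1)} .
\]
This contradicts the choice of the sequence and proves Theorem~\ref{thm:cell}.

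\subsection{Proof of Proposition~\ref{prop:bias}}

We work on an event of probability at least $1-\alpha$ on which the variables $\Xi$ from our finitely many uses of Lemma~\ref{lem:ep} are bounded. Constants may depend on $\alpha$ but not on $\lambda$. Terms $o(\cdot)$ are taken with $\lambda$ fixed.

\medskip\noindent\textbf{Step 1: Localization.}
Lemma~\ref{lem:lik}(a) gives $\M(\Gh,G)\lesssim\eta$. Suppose that $\Gh$ has fewer than $\kappa_l$ atoms in $D_l$. Take a monic polynomial $q(\xi)$ of degree $\kappa_l-1$, with bounded roots, that vanishes at these atoms. Multiply $q^2$ by a bump function supported in $D_l$ and equal to one near $c_l$. The $\Gh$-integral of the product is zero. Its $G$-integral is $\lambda\eta$ if $l=0$, and is $\gtrsim\Delta^{2t-2}\gg\eta$ otherwise. For large $\lambda$ this contradicts Lemma~\ref{lem:mom}(a). Since $\sum_l\kappa_l=k$, the MLE has exactly $\kappa_l$ atoms in each $D_l$ and no others. By the same lemma, its coordinates $(\beta,b)$ are bounded.

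Now consider any $G'$ with these counts and bounded coordinates. On $D_1$, the moments of $\xi/\Delta$ up to order $2t-1$ differ from those of $G$ by $O(1/\lambda)$. By (V), the values of $\xi/\Delta$ are near $1,\dots,t$ and the weights are near $1/(k-1)$. Solving a Vandermonde system gives $\|(\omega,v)\|\lesssim\eta/\Delta^{t-1}\le\Delta^t$. This proves the last assertion of the proposition. For $l\ge2$, the atom in $D_l$ is within $O(\eta)$ of $c_l$.

Let $\beta^\circ\in U$ consist of the entries of $\beta$ with $l=0$ other than $\beta_{0,0}$. The atom in $D_0$ has weight $\eta/\varepsilon$ and location $(a,\varepsilon u)$, where
\[
\varepsilon=(\lambda+\beta_{0,0})^{-1},\qquad a=c_0+\varepsilon\beta^\circ,\qquad u=b_{0,0}.
\]
Conversely, for large $\lambda$, the same equations show that every bounded $(\beta,b)$ with $\sum_l\beta_{l,0}=0$ comes from a member of $\cG_{\mathbf t}$.

\medskip\noindent\textbf{Step 2: The likelihood in these coordinates.}
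Define the smooth function $Q_\varepsilon$ by
\[
e^{\varepsilon z-\varepsilon^2w/2}=1+\varepsilon z+\tfrac12\varepsilon^2(z^2-w)+\varepsilon^3Q_\varepsilon(z,w),
\]
so that $Q_0=(z^3-3wz)/6$. Expand the kernel around $c_l$ for $l\ge1$. By Step 1, the remainders are $\cO(\Delta^{2t})=o(\eta)$. Keeping the light atom exact, we obtain
\begin{align*}
\eta^{-1}\rho_{G'}={}&\mathcal N_\beta(x)+\sum_{l\ge1,\,j<\kappa_l}s_{l,j}\ip{b'_{l,j}}y+\tilde s_a\ip uy\\
&+s_a\Big\{\tfrac\varepsilon2\big(\ip uy^2-\|u\|^2\big)+\varepsilon^2Q_\varepsilon\big(\ip uy,\|u\|^2\big)\Big\}+o(1).
\end{align*}
Here $b'_{l,j}$ is $b_{l,j}$ plus $u$ times the coefficient of $s_{l,j}$ in $s_a-\tilde s_a$. The function $\mathcal N_\beta$ is the combination of the scores with coefficients $\beta$, plus a term $\cO(\|\beta\|^2/\lambda)$ from the light atom. The four displayed terms are orthogonal when $x\sim p_0$ and $y$ is independent standard Gaussian.

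Since $d\to\infty$, \eqref{eq:nu} gives $\nu_n\mathcal N_\beta=o(\eta)$. Lemma~\ref{lem:lik}(b) with $G''=G$ now yields, uniformly over bounded coordinates,
\begin{equation}\label{eq:coord}
\eta^{-2}P_n\log\frac{p_{G'}}{p_G}=-\tfrac12\|\mathcal N_\beta\|^2+\Upsilon(b')+\Theta(u,\varepsilon,a)+o(1).
\end{equation}
The random function $\Upsilon$ depends on $b'$ only, and
\[
\Theta=\ip u\zeta-\tfrac12u^\top Hu+\varepsilon^2E(u,\varepsilon,a),
\]
where
\begin{gather*}
\zeta=\GG[\tilde s_ay],\qquad Z=\GG[s_a(yy^\top-\mathrm{Id})],\qquad H=\tau^2\mathrm{Id}-\varepsilon Z,\\
E=\GG\big[s_aQ_\varepsilon(\ip uy,\|u\|^2)\chi_0(\ip uy/K)\big]-\sigma^2\,\frac{e^{\varepsilon^2\|u\|^2}-1-\varepsilon^2\|u\|^2}{2\varepsilon^4}.
\end{gather*}
Two derivatives in $u$ create at most two linear factors in $y$. By Lemma~\ref{lem:ep} and the remark after \eqref{eq:nu}, the functions $\zeta$, $Z$, $E$ and their first two derivatives in $(u,\varepsilon,a)$ are bounded in operator norm. This holds for bounded $u$, $0\le\varepsilon\le1$, and $a$ near $c_0$.

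\medskip\noindent\textbf{Step 3: Maximizing over $u$.}
Let $\Psi(\varepsilon,a)$ be the maximum of $\Theta$ over a large fixed ball of vectors $u$. For $\varepsilon\le2/\lambda$ we have $H\succeq\tfrac12\tau^2\mathrm{Id}$. Put $u_0=H^{-1}\zeta$. Since $E$ is Lipschitz, every maximizer is within $C\varepsilon^2$ of $u_0$. Hence
\[
\Psi=\tfrac12\zeta^\top H^{-1}\zeta+\varepsilon^2E(u_0)+\max_{\|w\|\le C}\Big\{-\tfrac12\varepsilon^4w^\top Hw+\varepsilon^2\big[E(u_0+\varepsilon^2w)-E(u_0)\big]\Big\}.
\]
The last term has Lipschitz constants $O(\varepsilon^3)$ in $\varepsilon$ and $O(\varepsilon^4)$ in $a$. Expanding $H^{-1}$ and using the second derivative bounds on $E$, we get
\begin{equation}\label{eq:psi}
\Psi=\frac{\|\zeta\|^2}{2\tau^2}+\varepsilon\,\frac{\zeta^\top Z\zeta}{2\tau^4}+\varepsilon^2\Big[\frac{\|Z\zeta\|^2}{2\tau^6}+E(\zeta/\tau^2,0,a)\Big]+\mathcal R(\varepsilon,a),
\end{equation}
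where $\mathcal R$ has local Lipschitz constants $O(\varepsilon^2)$ in $\varepsilon$ and $O(\varepsilon^3)$ in $a$.

\medskip\noindent\textbf{Step 4: Limits of the coefficients.}
Fix $a$ and condition on $x_1,\dots,x_n$. Let $Y$ be the matrix with rows $y_j^\top$. Let $\mathbf s,\tilde{\mathbf s}\in\R^n$ have entries $(\chi s_a)(x_j)$ and $(\chi\tilde s_a)(x_j)$, and put $\mathbf e=\tilde{\mathbf s}/\|\tilde{\mathbf s}\|$. We may write
\[
Y=\mathbf e\,w^\top+(\mathrm{Id}-\mathbf e\mathbf e^\top)Y',
\]
with $w$ and $Y'$ independent and standard Gaussian. Then $\zeta=\|\tilde{\mathbf s}\|w/\sqrt{nd}$, so $\|\zeta\|^2\to\tau^2$ in probability. Put $\bar w=w/\|w\|$ and $T=Y\bar w$. We have
\[
T=T'+\vartheta\tilde{\mathbf s},\qquad T'=Y'\bar w,\qquad\vartheta=\frac{\|w\|-\ip{\mathbf e}{T'}}{\|\tilde{\mathbf s}\|}=O_P(\eta),
\]
and $T'$ is standard Gaussian and independent of $w$.

Let $f(z)$ be either $z^2-1$ or $(z^3-3z)\chi_0(\|\zeta\|z/(\tau^2K))$. Given $w$, the Gaussian mean of $f$ is zero. The Gaussian mean of $f'$ is $o_P(1)$, and $\sup|f''|=O_P(K)$. Taylor's formula therefore gives
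\[
n^{-1}\sum_j\mathbf s_jf(T_j)=O_P(n^{-1/2})+o_P(\eta)+O_P(K\eta^2)=o_P(\eta).
\]
It follows that $\zeta^\top Z\zeta\to0$ and $E(\zeta/\tau^2,0,a)\to-\sigma^2/(4\tau^4)$.

Let $\Pi$ be the projection orthogonal to $\bar w$. Then
\[
\Pi Z\bar w=(nd)^{-1/2}\,\Pi Y'^\top\mathbf r,\qquad\mathbf r=(\mathrm{Id}-\mathbf e\mathbf e^\top)(\mathbf s_jT_j)_{j\le n}.
\]
Given $w$, the matrix $\Pi Y'^\top$ is independent of $T'$, and hence of $\mathbf r$. The law of large numbers gives $\|\mathbf r\|^2/n\to\sigma^2$. Thus $\|Z\zeta\|^2\to\sigma^2\tau^2$.

The coefficients of $1$, $\varepsilon$ and $\varepsilon^2$ in \eqref{eq:psi} therefore tend to $1/2$, $0$ and $\psi(a)$. They are uniformly Lipschitz in $a$, so the convergence is uniform.

\medskip\noindent\textbf{Step 5: Maximizing over $\beta$.}
For bounded $\beta$, we have $\|\nabla_\beta\varepsilon\|\lesssim\lambda^{-2}$ and $\|\nabla_\beta a\|\lesssim\lambda^{-1}$. Hence $\mathcal R$ is $O(\lambda^{-4})$-Lipschitz in $\beta$, and $\nabla_\beta\{\varepsilon^2\psi(a)\}=\lambda^{-3}g+O(\lambda^{-4})$. With $\beta^*=\lambda^{-3}I^{-1}g$, this gives
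\begin{equation}\label{eq:prof}
-\tfrac12\|\mathcal N_\beta\|^2+\Psi=\mathrm{const}-\tfrac12(\beta-\beta^*)^\top I(\beta-\beta^*)+O\Big(\frac{\|\beta\|^2}\lambda+\frac{\|\beta\|}{\lambda^4}\Big)+o_P(1).
\end{equation}

The combination of scores with coefficients $\beta^*$ is orthogonal to $s_{l,0}$ for $l\ge1$, because $g$ vanishes there. The constant function lies in the span of these $s_{l,0}$. So the combination has mean zero, which says that $\sum_l\beta^*_{l,0}=0$.

By Step 1, some member of $\cG_{\mathbf t}$ has $\beta=\beta^*$, the same $b'$ as $\Gh$, and the maximizing $u$. Its likelihood is at most that of $\Gh$. Writing $\hat\beta=\beta(\Gh)$, we conclude from \eqref{eq:coord} and \eqref{eq:prof} that
\[
\|\hat\beta-\beta^*\|^2\lesssim\lambda^{-1}\|\hat\beta\|^2+\lambda^{-4}\|\hat\beta\|+\lambda^{-7}+o_P(1).
\]
For large $\lambda$ this gives $\|\hat\beta-\beta^*\|\lesssim\lambda^{-7/2}+o_P(1)$. \qed

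\section{Proof of Theorem~\ref{thm:global}}\label{sec:global}

Write $\rho_{G'}=\rho^0_{G'}+\rho^\perp_{G'}$, where $\rho^0_{G'}=\E[\rho_{G'}\mid x]$. The two parts are orthogonal in $L^2(P)$, and $\rho^0_{G'}=\rho_{H'}$ for the projection $H'$ of $G'$ on $U$. In both halves of the proof we compare $\Gh$ with a measure that changes $\rho^0$ and leaves $\rho^\perp$ almost unchanged.

\subsection{Upper Bound}

We may assume that $\eta$ is small. If $\Xi>\eta^{-1/10}$, Lemmas~\ref{lem:lik}(a) and~\ref{lem:mom}(b) give
\[
W_1(\Gh,G)\lesssim(\Xi\eta)^{1/(2k-1)}\le\Xi\eta^{2/(4k-3)},
\]
which suffices. So assume $\be\le\eta^{9/10}$.

Write $\Gh=\sum_{j=1}^k\pi_j\delta_{(a_j,v_j)}$ and $\widehat H=\sum_j\pi_j\delta_{a_j}$. Lemma~\ref{lem:mom}(a) gives $\sum_j\pi_j\|v_j\|^2\lesssim\be$, so $W_1(\Gh,\widehat H)\lesssim\be^{1/2}\le\be^{2/(4k-3)}$. Put
\[
W=W_1(\widehat H,G),\qquad D=\M(\widehat H,G)\lesssim\be,\qquad\Lambda=\Lambda(\widehat H).
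\]
Let $L\ge W$ be the diameter of the union of the supports of $\widehat H$ and $G$. If $\Lambda\le\be$, Lemma~\ref{lem:mom}(c) gives $W\lesssim\be^{1/(2k-2)}$, which again suffices. So assume $\Lambda>\be$, and put
\[
\varepsilon=\be/\Lambda<1,\qquad S=\varepsilon\be .
\]

\noindent\textbf{Step 1: The fitted atoms lie on a nearly flat graph.}
Define polynomials on $U$ by
\[
\ell_j(a)=\prod_{l\ne j}\frac{\ip{a-a_l}{a_j-a_l}}{\|a_j-a_l\|^2},\qquad q(a)=\sum_j\ell_j(a)v_j .
\]
Then $q(a_j)=v_j$, and the coefficients of $\ell_j$ are $O((\pi_j/\Lambda)^{1/2})$. Since $\pi_jv_j=\int\ell_j(a)v\,d(\Gh-G)$, Lemma~\ref{lem:mom}(a) gives $\|v_j\|\lesssim\be(\pi_j\Lambda)^{-1/2}$. Hence $q$ has coefficients $O(\varepsilon)$ and $\int\|q\|^2d\widehat H\lesssim S$. The same lemma then gives $\int\|q\|^2dG\lesssim S+\varepsilon^2D\lesssim S$.

\medskip\noindent\textbf{Step 2: Lifting the true measure to the graph.}
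Let $G'$ and $G''$ be the images of $G$ under
\[
a\mapsto(a,q(a))\qquad\text{and}\qquad a\mapsto\frac{(a,q(a))}{(1+\|q(a)\|^2/R^2)^{1/2}},
\]
respectively. Then $G''\in\cG_{\le k}(\Gamma)$ and $\rho^0_{G'}=0$. Moreover,
\[
\rho^\perp_{\Gh}-\rho^\perp_{G'}=\int\frac{\phi(X-(a,q(a)))-\phi(X-(a,0))}{p_G(X)}\,d(\widehat H-G)(a)=\cO(\varepsilon D).
\]
Here we used Lemma~\ref{lem:mom}(a), since the integrand and its derivatives in $a$ are $\cO(\varepsilon)$.

Passing from $G'$ to $G''$ scales each atom by $1-O(\|q(a)\|^2)$. Hence $\rho^0_{G''}=\cO(S)$ and $\rho^\perp_{G''}-\rho^\perp_{G'}=\cO(\varepsilon S)$. The union of the supports of $\Gh$ and $G''$ has diameter $O(L+\varepsilon^2)$.

\medskip\noindent\textbf{Step 3: Comparing likelihoods.}
We have $\|\rho^0_{\Gh}\|_P\gtrsim D$, and both $\rho^\perp_{\Gh}$ and $\rho^\perp_{G''}$ are $\cO(\be)$. Lemma~\ref{lem:lik}(b) and \eqref{eq:nu} give
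\[
0\le P_n\log\frac{p_{\Gh}}{p_{G''}}\le-cD^2+C\big\{(D+S)(\Xi n^{-1/2}+S)+\be^2L+\be^{5/2}\big\}.
\]
Therefore
\begin{equation}\label{eq:key}
D\lesssim\Xi n^{-1/2}+\be^2/\Lambda+\be\sqrt L+\be^{5/4}.
\end{equation}
We apply Lemma~\ref{lem:mom}(b,c) according to which term is largest.
\begin{itemize}
\item For the first, $W\lesssim(\Xi n^{-1/2})^{1/(2k-1)}$.
\item For the second, $W^{4k-3}=W^{2k-1}W^{2k-2}\lesssim D(D+\Lambda)\lesssim\be^2$.
\item For the third, $W^{2k-2}\lesssim D/L\lesssim\be/\sqrt W$, so again $W^{4k-3}\lesssim\be^2$.
\item For the fourth, $W\lesssim\be^{5/(8k-4)}\le\be^{2/(4k-3)}$.
\end{itemize}
In every case $W_1(\Gh,G)\lesssim\Xi\{\eta^{2/(4k-3)}+n^{-1/(4k-2)}\}$. Taking expectations completes the proof. \qed

\subsection{Lower Bound}

Let $k\ge4$ and $U=\R^3$. Put $p(\xi)=\xi^{k-1}+\kappa\xi^{k-2}$, with $\kappa$ chosen below. Parametrize a neighborhood of $Re_3$ in $\R^d$ by
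\[
\gamma=\big(\xi,\ p(\xi)+\omega,\ \mathsf n-r,\ v\big),\qquad\mathsf n=\{R^2-\xi^2-(p(\xi)+\omega)^2\}^{1/2}.
\]
Such a point lies in $\Gamma$ exactly when
\begin{equation}\label{eq:feas}
r\ge r_{\min}:=\mathsf n-(\mathsf n^2-\|v\|^2)^{1/2}.
\end{equation}
As $\gamma\to Re_3$, we have $r_{\min}=(1+o(1))\|v\|^2/(2R)$.

Let $\mathcal L(\xi,\omega)=\phi(x-\gamma)/\phi(x-Re_3)$, evaluated at $r=0$ and $v=0$. Let $s_j$ and $s_j'$ be the coefficients of $\xi^j$ in $\mathcal L(\xi,0)$ and $\partial_\omega\mathcal L(\xi,0)$, and put $s_*=x_3-R$. Inner products of these functions are taken under $N(Re_3,\mathrm{Id})$. The functions $s_j,s'_j$ are linearly independent, since their inner products with Hermite polynomials are distinct Taylor coefficients, in the coordinates $(\xi,\omega)$, of polynomials in $\gamma$.

Let $c(R,\kappa)$ be the coefficient of $s_{2k-1}$ in the projection of $s_*$ on the span of
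\[
s_1,\dots,s_{2k-1},\quad s_0',\dots,s_{k-1}' .
\]

\begin{lemma}\label{lem:nz2}
For each $k\ge4$ there is $\kappa$ such that $c(R,\kappa)=0$ for only finitely many $R$.
\end{lemma}

The proof is in Appendix~\ref{app:nz}. Let $\mathcal E_k$ be this finite set and fix $R\notin\mathcal E_k$. Put
\[
\Delta=\eta^{2/(4k-3)},\qquad\varepsilon=\eta/\Delta^{2k-2}=\Delta^{1/2},\qquad S=\eta\varepsilon=\Delta^{2k-1}.
\]
By \eqref{eq:doss}, it suffices to show that the risk is $\gtrsim\Delta$. Suppose instead that it is $o(\Delta)$ along a sequence. Then \eqref{eq:doss} forces $\eta\to0$ and $n^{-1/2}=o(S)$, and hence $d\to\infty$.

Let $G$ put mass $1/k$ at the points $\xi=j\Delta$, $\omega=r=0$, $v=0$, for $j=1,\dots,k$. By assumption, $W_1(\Gh,G)=o_P(\Delta)$. So $\Gh$ has one atom within $o_P(\Delta)$ of each true atom, and its weights tend to $1/k$.

\medskip\noindent\textbf{Step 1: Coordinates.}
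For $G'$ supported near $Re_3$, let $\mu=((\mu_j)_{1\le j<2k},(\mu'_j)_{0\le j<k})$, $\varrho$ and $(b_j)_{0\le j<k}$ be given by
\[
\mu_j=\frac1S\int\xi^jd(G'-G),\quad\mu_j'=\frac1S\int\xi^j\omega\,dG',\quad\varrho=\frac1S\int r\,dG',\quad b_j=\frac1\eta\int\xi^jv\,dG'.
\]
Hats denote the coordinates of $\Gh$. Our assumption implies
\begin{equation}\label{eq:contra}
\hat\mu_{2k-1}=o_P(1).
\end{equation}

Call $G'\in\cG_{\le k}(\Gamma)$ \emph{regular} if these coordinates are $O_P(1)$, and its values of $\xi/\Delta$ and its weights lie in a small fixed neighborhood of those of $G$. For $\Gh$ we have $\Lambda\asymp\Delta^{2k-2}$ and $L\asymp\Delta$, so \eqref{eq:key} gives $D=O_P(S)$. Together with Lemmas~\ref{lem:mom}(a) and~\ref{lem:lik}(a), this shows that $\Gh$ is regular.

For a regular measure, Vandermonde inversion gives $|\omega|=O_P(\Delta^k)$ and $\|v\|=O_P(\eta/\Delta^{k-1})=O_P(\sqrt S)$ at each atom. Since $r\ge0$, also $r=O_P(S)$. Taylor expansion yields
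\begin{equation}\label{eq:exp}
\rho^0_{G'}=S\{\mathcal N_\mu-\varrho s_*\}+o(S),\qquad\rho^\perp_{G'}=\eta\sum_{j<k}s_j\ip{b_j}y+o(\eta),
\end{equation}
where $\mathcal N_\mu=\sum_j\mu_js_j+\sum_j\mu_j's_j'$.

\medskip\noindent\textbf{Step 2: The MLE fits the noise and moves inward.}
Let $J$ be the Gram matrix of $s_0,\dots,s_{k-1}$, and put $z_j=\GG[s_jy]$. By Lemma~\ref{lem:lik}(b) and \eqref{eq:exp}, every regular measure satisfies
\[
\eta^{-2}P_n\log\frac{p_{G'}}{p_G}=\sum_j\ip{b_j}{z_j}-\tfrac12\sum_{j,l}J_{jl}\ip{b_j}{b_l}+o_P(1).
\]
The maximizer $b=J^{-1}z$ belongs to a regular measure: keep the weights and the values of $(\xi,\omega)$ of $G$, solve for $v$, and take $r=r_{\min}$. Hence $\hat b=J^{-1}z+o_P(1)$.

For fixed polynomials $s,s'$ in $x$, the vectors $\GG[sy]$ and $\GG[s'y]$ are jointly Gaussian given $x_1,\dots,x_n$, with cross-covariance $d^{-1}P_n(\chi^2ss')\,\mathrm{Id}$. Their inner product therefore tends to $\ip s{s'}$. It follows that, in probability,
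\begin{equation}\label{eq:orth}
\ip{\hat b_j}{\hat b_l}\to(J^{-1})_{jl},\qquad\ip{\GG[sy]}{\hat b_l}-\sum_{j<k}\ip s{s_j}\ip{\hat b_j}{\hat b_l}\to0 .
\end{equation}
By Cauchy--Schwarz, $\int\|v\|^2d\Gh\ge\eta^2\|\hat b_{k-1}\|^2/\int\xi^{2k-2}d\Gh\gtrsim S$. Now \eqref{eq:feas} shows that $\hat\varrho\ge c>0$ with probability tending to one.

\medskip\noindent\textbf{Step 3: Varying $\mu$.}
Let $q(\xi)$ be the polynomial of degree less than $k$ that interpolates the values $v$ of $\Gh$. Its coefficients are $\eta$ times the inverse Hankel matrix of the $\xi$-marginal applied to $\hat b$. Entry $(j,l)$ of that inverse is $O_P(\Delta^{-j-l})$. Thus
\begin{equation}\label{eq:q}
q(\xi)=c_n\varepsilon\,\hat b_{k-1}\xi^{k-1}+\big(\text{a polynomial with coefficients }O_P(\varepsilon\Delta)\big),\qquad c_n=O_P(1).
\end{equation}

Let $w$ range over a small fixed ball. By (V) and Vandermonde inversion, there are weights summing to one and values of $(\xi,\omega)$ for which $\mu=\hat\mu+w$. Define $G''$ by these values and by
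\[
v=q(\xi),\qquad r=r_{\min}+\int(r-r_{\min})\,d\Gh .
\]
This measure satisfies \eqref{eq:feas} and is regular. Since $\int\|q\|^2d(G''-\Gh)=O_P(\varepsilon^2S)$, it has $\varrho=\hat\varrho+o_P(1)$.

Up to a common factor $1+o(1)$, both $\rho^\perp_{G''}$ and $\rho^\perp_{\Gh}$ are integrals of
\[
\{\mathcal L(\xi,0)+\omega\,\partial_\omega\mathcal L(\xi,0)\}\big(e^{\ip{q(\xi)}y-\|q(\xi)\|^2/2}-1\big)+\cO\big((\omega^2+r)\|v\|\big).
\]
The last term is $o(\varepsilon S)$. Expand the part without $\omega$ to degree $2k-1$ in $\xi$, and the coefficient of $\omega$ to degree $k-1$. The remainders have order $\varepsilon\Delta^{2k}=o(\varepsilon S)$. By \eqref{eq:q},
\[
\rho^\perp_{G''}-\rho^\perp_{\Gh}=\varepsilon S\,s(x)\ip{\hat b_{k-1}}y+o(\varepsilon S),
\]
where $s$ is a combination of $s_0,\dots,s_k,s_0'$ with coefficients $O_P(1)$.

Apply Lemma~\ref{lem:lik}(b) to $G''$ and $\Gh$. The contribution of $\rho^\perp$ is $\varepsilon S\eta=S^2$ times the second expression in \eqref{eq:orth}, plus $o_P(S^2)$. It is therefore $o_P(S^2)$. The term $\nu_n(\rho^0_{G''}-\rho^0_{\Gh})$ is $o_P(S^2)$ by \eqref{eq:nu}. The error term is $O_P(\eta^2\Delta/K+\eta^{5/2})=o_P(S^2)$. Since $\Gh$ maximizes the likelihood, we obtain, uniformly in $w$,
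\[
\|\mathcal N_{\hat\mu}-\hat\varrho s_*\|^2\le\|\mathcal N_{\hat\mu+w}-\hat\varrho s_*\|^2+o_P(1).
\]
This quadratic is strictly convex, so $\hat\mu$ is within $o_P(1)$ of its minimizer. In particular,
\[
\hat\mu_{2k-1}=c(R,\kappa)\,\hat\varrho+o_P(1).
\]
By Step 2, this contradicts \eqref{eq:contra}. \qed

\section{Conclusion}\label{sec:end}

For Gaussian location mixtures with two or more separated cells, inverting the density bound gives the exact worst-case cell-wise risk of the MLE over $\cG_{\mathbf t}$. For the global loss, a comparison of likelihoods improves on inversion, and the resulting exponent $1/(4k-3)$ is sharp for $k\ge4$ and $R\notin\mathcal E_k$.

We have not determined the global risk for $k=2,3$, or whether $\mathcal E_k$ can be taken empty. The lower bound in Theorem~\ref{thm:global} uses the boundary of $\Gamma$, and the one in Theorem~\ref{thm:cell} uses a vanishing weight. The rates may be faster on classes that exclude these configurations.

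\appendix

\section{Proofs of the Preliminary Lemmas}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
We work in the span of the atoms, which has dimension at most $2k$. There, a polynomial of degree at most $2k-1$ with coefficients $O(1)$ has integral $O(\M)$ against $G-G'$, by polarization.

We use Kergin interpolation \cite{kergin,micchelli}. For nodes $\gamma_1,\dots,\gamma_N$ in a bounded convex set, with repetitions allowed, it provides a polynomial $\mathcal Kf$ of degree less than $N$. Its coefficients are $O(\max_{j<N}\sup\|D^jf\|)$, and
\[
|f(\gamma)-\mathcal Kf(\gamma)|\lesssim\sup\|D^Nf\|\prod_j\|\gamma-\gamma_j\|.
\]
Interpolation was used for moment comparison in \cite{wy}, and a scalar version of the mollification below appears in \cite{bui}.

(a) Interpolating $f$ at all atoms gives the first bound. Applying it to the $z$-derivatives of $e^{\ip\gamma z-\|\gamma\|^2/2}$ gives $\rho_{G'}=\cO(\M)$, so $h\lesssim\|\rho_{G'}\|_P\lesssim\M$. For a unit vector $u$, the $j$th Hermite polynomial of $\ip uX$ has mean $\int\ip u\gamma^jdG$ and bounded second moment. Cauchy--Schwarz gives $\M\lesssim h$.

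(b) Let $f$ be bounded and $1$-Lipschitz, and mollify it at scale $\epsilon\le1$. Then $|f-f_\epsilon|\lesssim\epsilon$ and $\|D^jf_\epsilon\|\lesssim\epsilon^{1-j}$ for $j\ge1$. Interpolate $f_\epsilon$ at the at most $2t_i$ atoms in $B_i$. Multiply by a bump function equal to one on $B_i$ and zero on the other balls. By (a) and \eqref{eq:bl}, $\Lo_i\lesssim\epsilon+\M\epsilon^{2-2t_i}$. Optimize over $\epsilon$. The bound for $W$ is the same, without the bump function.

(c) Take atoms $\gamma_0,\gamma_1$ at distance $L$. Let $\ell$ be affine with $\ell(\gamma_0)=0$, $\ell(\gamma_1)=1$ and coefficients $O(1/L)$. Let $F_j$ interpolate $f_\epsilon$ at all atoms except $\gamma_j$. Then $\ell F_0+(1-\ell)F_1$ interpolates at all atoms, so $W\lesssim\epsilon+\M\epsilon^{3-2k}/L$.

Next, let $j$ attain the minimum in $\Lambda=\Lambda(G')$. Interpolate $f_\epsilon$ at the atoms $a_l$ with $l\ne j$, each taken twice. The function $\prod_{l\ne j}\|\gamma-a_l\|^2$ has $G'$-integral $\Lambda$ and $G$-integral $O(\Lambda+\M)$. The remainder bound gives $W\lesssim\epsilon+(\Lambda+\M)\epsilon^{3-2k}$. Optimize both bounds over $\epsilon$.
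\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ep}]
It suffices to bound the expectation of each supremum. Call the first one $Q$. We have $z^2\mathbf1\{|z|>K\}\le4(|z|-K/2)_+^2$, and the map
\[
u\mapsto\{P_n(|\ip uX|-K/2)_+^2\}^{1/2}
\]
is convex. The ball of radius $A$ lies in the convex hull of $5^d$ points of norm at most $2A$. At each such point, the map is dominated by an $O(n^{-1/2})$-Lipschitz function of the Gaussian noise with mean $O(e^{-cK^2})$. Gaussian concentration and a union bound give $\E Q\lesssim\eta^2$.

Put $w_V=\exp\{C\min(\|V^\top X\|,AK)\}$ and
\[
B^2=\sup_{V,\,\|u\|\le1}P_n\big[w_V^2(1+\ip uX^2)\big]\lesssim\sup_{\|u\|\le A}P_ne^{C'\min(|\ip uX|,K)}+e^{C'K}Q .
\]
The function $e^{C'\min(|z|,K)}$ is $O(e^{C'K})$-Lipschitz. By symmetrization and contraction, $\E B^2\lesssim1+e^{C'K}\eta\lesssim1$.

Let $\|F\|_*=\sup_z|F(z)|e^{-(A+1)\|z\|}$. For $C$ large, the $L^2(P_n)$ distance between the members of $\mathcal F$ indexed by $(F,V)$ and $(F',V')$ is at most a constant times $B(\|F-F'\|_*+\|V-V'\|)$. The matrices $V$ have $\epsilon$-entropy $O(d\log(C/\epsilon))$. To cover the functions $F$ in $\|\cdot\|_*$, only $O(\log^A(C/\epsilon))$ unit cubes matter. On each cube, a bounded set in $C^A$ has entropy $O(1/\epsilon)$ \cite[Theorem 2.7.1]{vw}. Symmetrization and Dudley's bound give
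\[
\E\sup_{\mathcal F}|(P_n-P)f|\lesssim n^{-1/2}\,\E B\int_0^1\{d\log(C/\epsilon)+\epsilon^{-1}\log^A(C/\epsilon)\}^{1/2}d\epsilon\lesssim\eta .
\]
If the columns lie in $U$, the factor $d$ is replaced by a constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lik}]
Let $z$ be the orthonormal coordinates of $X$ in the span of all atoms involved.

(a) We use the averaged density, as in \cite{vdg}. Put $\M=\M(G',G)$ and $f=\log(1+\rho_{G'}/2)$. Concavity gives $P_nf\ge0$. By Lemma~\ref{lem:mom}(a), $-Pf\gtrsim h^2(p_G,p_{G'})\gtrsim\M^2$ and $f=\cO(\M)$. Also $|f|\lesssim1+\|z\|$. Splitting $f=\chi f+(1-\chi)f$ and using Lemma~\ref{lem:ep}, we get
\[
\M^2\lesssim(P_n-P)f\lesssim\M\,\Xi\eta+\Xi\eta^2 .
\]

(b) We have $|\log(p_{G'}/p_{G''})|\le L(\|z\|+R)$. The part multiplied by $1-\chi$ therefore contributes $O(L\be^2/K)$. Let $\rho$ be $\rho_{G'}$ or $\rho_{G''}$. On the support of $\chi$ we have $|\rho|\lesssim\be e^{CK}$, so $\log(1+\rho)=\rho-\rho^2/2+O(\be^{5/2})$. Lemma~\ref{lem:ep} gives $(P_n-P)(\chi\rho^2)=O(\be^3)$. Finally, $P\rho=0$, and removing $\chi$ under $P$ costs $O(e^{-cK^2})$.
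\end{proof}

\section{Proof of Proposition~\ref{prop:minimax}}\label{app:minimax}

\textbf{Upper bound.} We may assume $n\ge4d$. Let $G_1$ be the first fit, $\Pi$ the projection on the span in the statement, and $\widetilde G$ the second fit. Since $\Pi$ fixes the reference atoms, the image $G_\Pi$ of $G$ lies in $\cG_{\mathbf t}$.

Given the first half of the sample, $\widetilde G$ is an MLE in dimension at most $2k$ with true measure $G_\Pi$. By Lemmas~\ref{lem:lik}(a) and~\ref{lem:mom}(b), $\E\,\Lo_i(\widetilde G,G_\Pi)\lesssim n^{-1/(4t_i-2)}$.

Next, $\Lo_i(G_\Pi,G)\le\int_{B_i}f\,dG$ with $f(\gamma)=\|\gamma-\Pi\gamma\|$, and $f$ vanishes on the support of $G_1$. Lemma~\ref{lem:mom}(a), applied to $f^2$, gives $\E\int f^2dG\lesssim\eta$. So the expected projection error is $O(\eta^{1/2})$. If $t_i=1$, \eqref{eq:bl} gives the better bound $\E\int_{B_i}f\,dG\lesssim\E\,\Lo_i(G_1,G)\lesssim\eta$.

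\medskip\noindent\textbf{Lower bound.} Start from equal masses at the reference atoms and alter only cell $i$. Place weights proportional to $\binom{2t_i-1}j$ at $\gamma_{0i}+j\Delta e_1$, once for even $j$ and once for odd $j$. The two resulting measures lie in $\cG_{\mathbf t}$ and share their moments up to order $2t_i-2$. Their Hellinger distance is $O(\Delta^{2t_i-1})$, and their $\Lo_i$ distance is $\gtrsim\Delta$. Le Cam's two-point bound gives the rate $n^{-1/(4t_i-2)}$. This settles bounded $d$.

For large $d$, take $e^{cd}$ unit vectors with $\|u\pm u'\|\ge1/2$ for all distinct pairs. If $t_i=1$, move the atom to $\gamma_{0i}+ru$ with $r=c'\eta$. If $t_i\ge2$, split it equally between $\gamma_{0i}\pm ru$ with $r=c'\eta^{1/2}$. By convexity, the Kullback--Leibler divergence to the unaltered mixture is at most $r^2/2$ in the first case and $\cosh(r^2)-1$ in the second. The pairwise losses are $\gtrsim r$. For small $c'$, Fano's inequality completes the proof. \qed

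\section{Nonvanishing of the Two Bias Coefficients}\label{app:nz}

\begin{proof}[Proof of Lemma~\ref{lem:nz1}]
The entry in question is a rational function of $I$, because $\psi(c_0)$ and $\nabla\psi(c_0)$ are. It is continuous on configurations of distinct centers.

It is also real analytic on the linearly independent configurations. Near such a configuration $c^0$, substitute $x=T(c)x'$ in the integrals defining $I$, where $T$ is analytic, $T(c^0)=\mathrm{Id}$ and $T(c)^\top c_l=c_l^0$. After the common Gaussian factor is removed, the denominator is proportional to $\sum_{l\ge1}\kappa_le^{\ip{c^0_l}{x'}}e^{-c_l^\top c_l/2}$. Its terms have small arguments for complex $c$ near $c^0$, so the integrals extend holomorphically. The linearly independent configurations form a dense set, which is connected because $m\ge N+2$. It therefore suffices to find one configuration of distinct centers at which the entry is nonzero.

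Take $c_1=0$ and $c_0=ae_1$. Send the other centers to infinity and away from each other. By dominated convergence, each score multiplied by $\sqrt{p_0}$ and recentered at its own center converges in $L^2(dx)$. So $I$ tends to an invertible block diagonal matrix. Up to a positive factor, we are reduced to two centers with $p_0=\phi$. The scores involving $\nabla_\omega$ decouple by parity.

Now $s_a=\sum_ja^jH_j(x_1)/j!$ and $s_{1,j}=H_j(x_1)/j!$, where $H_j$ is the $j$th Hermite polynomial. Put $z=a^2$ and $E_j=\sum_{l\ge j}z^l/l!$. Let $m_j$ and $V_j$ be the mean and variance of a Poisson$(z)$ variable conditioned to be at least $j$. Then $\psi=e^z/(4E_t^2)$. In the basis $(s_a,a\partial_as_a)$, the nonzero block of $g$ is $-2\psi\,(1,\,2m_t-z)$. After $H_0,\dots,H_{2t-1}$ are projected out, the Gram matrix of this basis is
\[
\Sigma=E_{2t}\begin{pmatrix}1&m_{2t}\\m_{2t}&V_{2t}+m_{2t}^2\end{pmatrix}.
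\]
The combination of scores with coefficients $I^{-1}g$ is orthogonal to $H_{2t-1}$. Hence the entry equals
\[
2\psi a^{2t-1}\,(1,\,2t-1)\,\Sigma^{-1}\binom1{2m_t-z}
=\frac{2\psi a^{2t-1}}{E_{2t}V_{2t}}\big\{V_{2t}+(m_{2t}-2t+1)(m_{2t}-2m_t+z)\big\}.
\]
As $z\to\infty$, each $m_j-z$ is exponentially small and $V_{2t}\sim z$. The entry is thus positive for large $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nz2}]
Identify Hermite polynomials in $x-Re_3$ with monomials in formal variables $\mathsf X,\mathsf Y,\mathsf Z$. Distinct monomials are then orthogonal, a monomial with exponent $\alpha$ has squared norm $\alpha!$, and multiplication by a variable is adjoint to differentiation in it. We have $s_*=\mathsf Z$ and
\[
\mathcal L(\xi,\omega)=\exp\{\xi\mathsf X+(p(\xi)+\omega)\mathsf Y+(\mathsf n-R)\mathsf Z\}.
\]
The Taylor coefficients of $\mathsf n-R$ are polynomials in $1/R$, so $c(R,\kappa)$ is rational in $R$.

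Let $f_j$ be the coefficient of $\xi^j$ in $\exp\{\xi\mathsf X+p(\xi)\mathsf Y\}$. As $R\to\infty$, we have $s_j\to f_j$ and $s'_j\to\mathsf Yf_j$. Also, coefficientwise,
\[
-2R\ip{s_*}{\mathcal L}=-2R(\mathsf n-R)\to\xi^2+(p(\xi)+\omega)^2=\ip{\mathsf X^2+\mathsf Y^2}{\mathcal L}.
\]
Hence $-2Rc(R,\kappa)\to c_\infty(\kappa)$, the coefficient of $f_{2k-1}$ in the projection of $\mathsf X^2+\mathsf Y^2$ on the span of $f_1,\dots,f_{2k-1},\mathsf Yf_0,\dots,\mathsf Yf_{k-1}$. It suffices to show that $c_\infty'(0)\ne0$.

Put $a=k-1\ge3$. Give $\mathsf X$ weight $1$ and $\mathsf Y$ weight $a$. At $\kappa=0$, the polynomial $f_j$ is homogeneous of weight $j$, and $\partial_\kappa f_j=\mathsf Yf_{j-a+1}$ has weight $j+1$. Different weights are orthogonal. The only spanning vector of weight $2a+1$ is $f_{2a+1}$, and those of weight $2a$ are
\[
f_{2a}=\frac{\mathsf X^{2a}}{(2a)!}+\frac{\mathsf X^a\mathsf Y}{a!}+\frac{\mathsf Y^2}2,\qquad\mathsf Yf_a=\frac{\mathsf X^a\mathsf Y}{a!}+\mathsf Y^2 .
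\]
The projection at $\kappa=0$ is $2f_2+\theta_1f_{2a}+\theta_2\mathsf Yf_a$. With $u=1/(2a)!$ and $w=1/a!$, the normal equations are
\[
\begin{pmatrix}u+w+\frac12&w+1\\w+1&w+2\end{pmatrix}\binom{\theta_1}{\theta_2}=\binom12 .
\]
Thus $\theta_1=-w/\mathsf d$ and $\theta_2=(2u+w)/\mathsf d$, where $\mathsf d>0$ is the determinant.

Differentiate the normal equation for $f_{2a+1}$ at $\kappa=0$. The residual has weight $2a$, so it is orthogonal to $\partial_\kappa f_{2a+1}$. Using $\partial_{\mathsf Y}f_j=f_{j-a}$, we obtain
\[
-c_\infty'(0)\|f_{2a+1}\|^2=\ip{\theta_1\mathsf Yf_{a+1}+\theta_2\mathsf Y^2f_1}{f_{2a+1}}=\theta_1\|f_{a+1}\|^2+\theta_2 .
\]
Since $\|f_{a+1}\|^2=1+1/(a+1)!$, the right side equals
\[
\frac1{(2a)!\,\mathsf d}\Big(2-\frac{(2a)!}{a!\,(a+1)!}\Big).
\]
The last fraction is the $a$th Catalan number, which is at least $5$ for $a\ge3$. Hence $c_\infty'(0)\ne0$.
\end{proof}

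\begin{thebibliography}{99}\small
\bibitem{bui} Q.~D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.
\bibitem{chen} J.~Chen. Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23, 1995.
\bibitem{doss} N.~Doss, Y.~Wu, P.~Yang and H.~H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51, 2023.
\bibitem{hk} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2018.
\bibitem{ho} N.~Ho and X.~Nguyen. On strong identifiability and convergence rates of parameter estimation in finite mixtures. \emph{Electron. J. Stat.} 10, 2016.
\bibitem{hund} S.~Hundrieser, T.~Manole, D.~Litskevich and A.~Munk. Local Poisson deconvolution for discrete signals. arXiv:2508.00824, 2025.
\bibitem{kergin} P.~Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory} 29, 1980.
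\bibitem{vpot} D.~Le, H.~Nguyen, T.~Pham, A.~Rinaldo and N.~Ho. Characterizing heterogeneous rates in finite mixture estimation via partial optimal transport. arXiv:2609.16622, 2026.
\bibitem{mh} T.~Manole and N.~Ho. Refined convergence rates for maximum likelihood estimation under finite mixture models. \emph{ICML}, 2022.
\bibitem{micchelli} C.~A. Micchelli. A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.} 10, 1980.
\bibitem{ns} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1948.
\bibitem{geom} H.~Nguyen, D.~Le, A.~Rinaldo and N.~Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.
\bibitem{nguyen} X.~Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. \emph{Ann. Statist.} 41, 2013.
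\bibitem{sc} P.~Sur and E.~J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.
\bibitem{vdg} S.~van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.
\bibitem{vw} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{wy} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.
\bibitem{wz} Y.~Wu and H.~H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. \emph{Math. Stat. Learn.} 4, 2021.
\end{thebibliography}

\end{document}
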